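# Optimal Gap Exponents in Non-Cooperative Configurable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Non-Cooperative Configurable MDP, a configurator repeatedly selects one of $M$ transition models, and an agent with an unknown reward best-responds. Ramponi et al. showed that noisy observations of this reward give a bounded regret that is independent of $M$, if every state is visited with probability at least $\epsilon$. Their bound grows like $1/(\epsilon\Delta_Q^2)$ as the agent's action gap $\Delta_Q$ shrinks. How far can this be lowered? We answer up to logarithmic factors, for a fixed number $S\ge5$ of states, a fixed horizon $H\ge3$, and agents with unique optimal actions. The best $M$-free bound is $(\epsilon\Delta_Q^2)^{-\gamma}$, where
$$\gamma=\tfrac18\Big(\sqrt{(S-3)(S+13)}-(S-3)\Big)<1 .$$
If a lower bound $\Delta$ on the gap is known, the minimax regret is $\min\{\Delta^{-(S-3)/2},(\epsilon\Delta^2)^{-(S-3)/(S+1)}\}$. With actions as the only feedback and no visitation assumption, it is $\Delta^{-(S-1)/2}$ when $\Delta$ is known, and no $M$-free bound in terms of the gap exists otherwise.

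## 1 Introduction

A shop owner who tries out layouts learns about the customers in two ways. Noisy ratings locate their preferences approximately, and each observed choice rules out some preferences exactly. Ramponi et al. [1] modelled this situation as a Non-Cooperative Configurable MDP (NConf-MDP) and gave two algorithms with bounded regret. AfOCL uses only the agent's actions and pays for each of the $M$ configurations separately. RfOCL also sees noisy rewards. It avoids the dependence on $M$ by estimating the reward until all best responses are determined, at a cost of $\widetilde O\big(H^3S^2/(\epsilon\Delta_Q^2)+H/\epsilon^2\big)$.

The rate $\Delta_Q^{-2}$ looks unavoidable, since it is the cost of estimating a mean to accuracy $\Delta_Q$. We show that it is suboptimal for every fixed $S\ge5$ when best responses are unique. The configurator can use the ratings to narrow the search and the choices to finish it.

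**Contributions** We determine the optimal regret among bounds that depend neither on $M$ nor on the number of episodes. The rates below are tight up to logarithmic factors, for fixed $S\ge5$ and $H\ge3$, unique optimal actions, and $\epsilon\le1/S$.

| Feedback | A bound $\Delta\le\Delta_Q$ is known | The gap is unknown |
|---|---|---|
| Actions | $\Delta^{-(S-1)/2}$ | no bound exists |
| Actions and rewards, visitation $\epsilon$ | $\min\{\Delta^{-(S-3)/2},\,(\epsilon\Delta^2)^{-(S-3)/(S+1)}\}$ | $(\epsilon\Delta_Q^2)^{-\gamma}$ |

The bottom-right entry is the setting of Theorem 5.2 in [1]. With five states, the dependence on the gap improves from $\Delta_Q^{-2}$ to $\Delta_Q^{-1}$, and to $\Delta^{-2/3}$ if the gap is known. Since $\gamma\to1$ as $S\to\infty$, the exponent of [1] is the best one that holds for all $S$ at once.

The upper bounds (Section 4) must handle a difficulty specific to MDPs. The rewards consistent with an observed action form a non-convex set, because the action depends on the agent's plans in states that may never be seen. The lower bounds (Section 5) need only two actions. All proofs are in Appendix B.

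## 2 Preliminaries

An NConf-MDP [1] is a tuple $(\mathcal S,\mathcal A,\mathcal P,\mu,r_c,r_o,H)$. It has $S$ states, a finite action set, transition models $\mathcal P=\{p_1,\dots,p_M\}$, an initial distribution $\mu$ and a horizon $H\ge2$. The configurator's reward is $r_c:\mathcal S\to[0,1]$ and the agent's is $r_o:\mathcal S\to[0,1]$. A return is the sum of the rewards of the $H$ visited states. The configurator knows everything except $r_o$, and we call the known part the *environment*.

In episode $k$ the configurator selects a model $I_k$ and the agent plays an optimal policy for it. Let $V^i$ be the configurator's expected return in model $i$, and let $V^*=\max_iV^i$. We study the total regret
$$\mathcal R=\sup_K\ \mathbb E\Big[\sum_{k\le K}\big(V^*-V^{I_k}\big)\Big].$$

Throughout, $S\ge5$ and
$$d=S-2,\qquad \kappa=\frac{S-3}{2}\ge1,\qquad \alpha=\frac{\kappa}{\kappa+2}=\frac{S-3}{S+1}.$$
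The exponent $\gamma$ is the positive root of $2\gamma^2=\kappa(1-\gamma)$. Equivalently, $1+2\gamma/\kappa=1/\gamma$. We have $\alpha<\gamma<1$.

Constants $c,C>0$ depend only on $S$ and may change between occurrences. In a bound involving a gap $\Delta$, the symbol $\widetilde O$ hides a factor $C\log^C(2H^2/(\epsilon\Delta))$, with $\epsilon=1$ when visitation is not assumed.

## 3 Problem Formulation

A *location* is a triple $\xi=(i,s,h)$ consisting of a model, a state and a step $h<H$. We identify actions that have the same transition probabilities at $(i,s)$, and we assume that some location has two distinct actions. For a reward $x\in\mathbb R^S$, let $\operatorname{gap}(x)$ be the smallest difference, over such locations, between the best and the second-best optimal Q-value under $x$.

**Assumption U (unique best responses).** $\Delta_Q:=\operatorname{gap}(r_o)>0$.

**Assumption V (visitation; Assumption 1 of [1]).** For every model $i$ and state $s$, there is a step at which the agent is in $s$ with probability at least $\epsilon$.

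The definition of the gap in [1] tolerates exact ties, although Lemma B.7 there argues with a single maximizer. Our upper bounds require Assumption U. Our lower-bound instances satisfy it, so the lower bounds also apply when ties are allowed.

**Agent's Feedback** Under *action feedback* (Af), the configurator sees the states and actions of each episode. Under *reward feedback* (Rf), each visit to a state $s$ also yields an independent sample from a fixed distribution on $[0,1]$ with mean $r_o(s)$.

**Types and Refutations** A reward $x$ with positive gap prescribes one action at each location. We call this prescription its *type*. Let $v(x)$ be the best value the configurator can obtain against this type, and let $i(x)$ be a model attaining it. Thus $v(r_o)=V^*$.

We say that $x$ is *wrong* at $\xi$ if it prescribes a different action from $r_o$ there. It is *refuted* when the agent visits such a location. We use two probabilities:

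- $q(x)$ is the probability that one episode in model $i(x)$ refutes $x$.
- $e_\xi(x)$ is the probability that $x$ is refuted by the part of an episode that starts at $\xi$, including the action at $\xi$.

A *trial of $x$ of length $\ell$* plays $i(x)$ until an episode refutes $x$, for at most $\ell$ episodes. The trial is *passed* if all $\ell$ episodes finish without refuting $x$.

A *$(\rho,\Delta)$-family* is a set of rewards of pairwise different types, each with gap at least $\Delta>0$ and within sup-norm distance $\rho>0$ of $r_o$. Its *resolution* is $R=\max\{1,H\rho/\Delta\}$.

## 4 Configuration Learning by Refutation

Both algorithms rest on one observation. The loss that a candidate reward attributes to the true policy is a convex function of the candidate. Both its value and its slope are controlled by the probability of refuting that candidate.

**Lemma 4.1.** *A $(\rho,\Delta)$-family can be split into at most $2(S-1)$ classes with the following property. Each class can be identified with a subset of $[0,1]^d$, and for each location $\xi$ there is a convex function $f_\xi:\mathbb R^d\to[0,\infty)$ such that every $y$ in the class satisfies:*

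1. *$f_\xi(y)\le e_\xi(y)$, and $f_\xi$ has a subgradient at $y$ of $\ell_1$-norm at most $e_\xi(y)$;*
2. *$f_\xi(y)\ge1/(8R)$ if $y$ is wrong at $\xi$.*

These functions depend on $r_o$ and appear only in the analysis.

### 4.1 Action-feedback Type Elimination

The first algorithm applies optimism to types.

**Algorithm 1** Action-feedback Type Elimination (AfTE). Input: $\Delta$.

1. Let $X$ contain one reward of each type occurring in $\{x\in[0,1]^S:\operatorname{gap}(x)\ge\Delta\}$.
2. Choose $x\in\arg\max_Xv$ and run a trial of $x$ of infinite length.
3. Delete all refuted rewards from $X$ and return to step 2.

**Regret Guarantees**

**Theorem 4.1** (Regret of AfTE). *Under Af and Assumption U, if $0<\Delta\le\Delta_Q$, then*
$$\mathcal R\le\widetilde O\big(H\,(H/\Delta)^{(S-1)/2}\big).$$

### 4.2 Reward-feedback Configuration Search

Optimism fixes the order in which candidates are tried. Trying them in random order eliminates them faster, because of the following lemma.

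**Lemma 4.2.** *Let $X$ be a $(\rho,\Delta)$-family and let $n=C(R\log 2R)^\kappa$, with $C$ large enough. Every nonempty $Y\subseteq X$ carries a probability distribution $\omega$ such that*
$$\sum_{y\in Y}\omega(y)\,e_\xi(y)\ge1/n$$
*at every location $\xi$ where some member of $Y$ is wrong.*

A random candidate need not be optimistic. We therefore combine random trials with a bisection on the value $V^*$.

**Algorithm 2** Search$(X,T)$, stopped after $T$ episodes.

1. Set $[\underline v,\overline v]=[0,H]$ and choose any model as the incumbent.
2. While $w:=\overline v-\underline v>H/T$, run the following *phase*.
   - Set $\tau=(\underline v+\overline v)/2$ and $Y=\{x\in X:v(x)\ge\tau\}$.
   - Until $Y$ is empty or a trial is passed: draw $x$ uniformly from $Y$, run a trial of $x$ of length $\lceil8H\log T/w\rceil$, and delete the refuted members of $Y$.
   - If a trial of $x$ was passed, set $\underline v=\tau-w/4$ and make $i(x)$ the incumbent. Otherwise set $\overline v=\tau$.
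3. Play the incumbent.

**Lemma 4.3.** *If $T\ge2$ and $X$ is a $(\rho,\Delta)$-family containing the type of $r_o$, then Search$(X,T)$ has expected regret at most $CHR^\kappa\log^{\kappa+1}(2R)\log^2T$.*

Search uses only actions. The reward samples serve to shrink $\rho$.

**Algorithm 3** Reward-feedback Configuration Search (RfCS). Optional input: $\Delta$.

Play two arbitrary episodes. Then, for $j=1,2,\dots$, run an epoch of $T_j=2^j$ episodes as follows.

1. Let $\widehat r\in[0,1]^S$ be the empirical mean reward and let $m_j$ be the smallest number of samples of any state. Set $L_j=2\log(2SHT_j)$ and $\rho_j=\min\{1,\sqrt{L_j/m_j}\}$, with $\rho_j=1$ if $m_j=0$.
2. Set $\Delta_j=\Delta$ if $\Delta$ is given. Otherwise set $\Delta_j=H\rho_jT_j^{-\gamma/\kappa}$.
3. Let $X_j$ contain one reward of each type occurring in $\{x\in[0,1]^S:\|x-\widehat r\|_\infty\le\rho_j,\ \operatorname{gap}(x)\ge\Delta_j\}$.
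4. If $X_j=\{x\}$, play $i(x)$ throughout the epoch. Otherwise run Search$(X_j,T_j)$.

**Regret Guarantees**

**Theorem 4.2** (Regret of RfCS). *Assume Rf and Assumptions U and V.*

*(i) Given $0<\Delta\le\Delta_Q$, RfCS has*
$$\mathcal R\le\widetilde O\Big(H\min\Big\{\Big(\frac H\Delta\Big)^{\kappa},\ \Big(\frac{H^2}{\epsilon\Delta^2}\Big)^{\alpha}\Big\}\Big).$$

*(ii) Given neither $\epsilon$ nor any information on the gap, RfCS has*
$$\mathcal R\le\widetilde O\Big(H\Big(\frac{H^2}{\epsilon\Delta_Q^2}\Big)^{\gamma}\Big).$$

The exponent $\gamma$ balances two costs. Write $z=H^2/(\epsilon\Delta_Q^2)$. An epoch of length $T$ spends about $T^\gamma$ on searching, and searching stops near $T=z$. On the other hand, the true type may be missing from $X_j$ until $T\approx z^{1/(1+2\gamma/\kappa)}$, and the regret may be linear until then. The two costs agree when $1+2\gamma/\kappa=1/\gamma$.

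## 5 Lower Bounds

The following bounds hold for randomized algorithms that know the environment and $\epsilon$. All instances have two actions and satisfy Assumption U.

**Theorem 5.1** (Action feedback). *Let $H\ge3$.*

*(i) For all $M\ge2$ and $\Delta\in(0,1]$, every algorithm has*
$$\mathcal R\ge c\min\{M,\Delta^{-(S-1)/2}\}-1$$
*on some instance with at most $M$ models and $\Delta_Q\ge\Delta$. This holds even if the algorithm is given $\Delta$.*

*(ii) For every algorithm that is given no information on the gap, there is $\Delta>0$ such that $\mathcal R$ is unbounded over the instances with $S$ states, horizon $H$ and $\Delta_Q\ge\Delta$.*

For a known number $K\ge2$ of episodes, Lemma 4.3 with $\rho=1$ gives regret $\widetilde O(H(H/\Delta)^{(S-3)/2})\log^2K$ under Af. So the extra factor $1/\Delta$ in part (i) is the price of a bound that is uniform in $K$.

**Theorem 5.2** (Reward feedback). *Let $H\ge2$ and $0<\epsilon\le1/S$. Consider instances that satisfy Assumption V.*

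*(i) For all $M\ge2$ and $\Delta\in(0,1]$, every algorithm has*
$$\mathcal R\ge c\min\{M,\Delta^{-\kappa},(\epsilon\Delta^2)^{-\alpha}\}-1$$
*on some instance with at most $M$ models and $\Delta_Q\ge\Delta$. This holds even if the algorithm is given $\Delta$.*

*(ii) For every algorithm that is given no information on the gap, there are instances with arbitrarily small $\Delta_Q>0$ on which*
$$\mathcal R\ge c\,(\epsilon\Delta_Q^2)^{-\gamma}.$$

For deterministic agents, AfOCL has regret $O(MH^3S^2)$ [1, Theorem 5.1]. Hence, for fixed $S$ and $H$, the term $M$ in both minima is attained as well.

## 6 Related Works

Configurable MDPs originate in [2], and continuous configuration spaces are studied in [3]. The closest work is [1], which contains no lower bounds. Learning a commitment from exact best responses has been studied in normal-form games [4, 5]. Bergerault et al. [6] obtain a minimax rate for learning against an entropy-regularized follower in normal-form games.

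Zhao et al. [7] show that a best-responding follower can hide information from the leader. In cooperative linear games of dimension $D$, they prove regret bounds $\Omega(T^{(D-4)/(D-2)})$ and $O(T^{(D+1)/(D+2)})$. Our basic gadget, an offer that is declined unless it is aligned with the reward, is borrowed from their construction and from the ReLU bandit of [8]. The integer grid that keeps all rewards away from all ties is in the spirit of Elekes' incidence construction [9]. Polynomial costs of adaptation are known for continuum-armed bandits [10, 11], and our proof of Theorem 5.2(ii) follows the same two-scale pattern.

On the geometric side, Lemma B.3 uses the projection argument of Dudley [12] and of Bronshtein and Ivanov [13]. The last step of Lemma B.2 is a volume bound for convexified packings, a notion studied in [14]. The difference between the exponents $(S-1)/2$ and $(S-3)/2$ parallels the difference between the eluder dimension [15] and the star number [16]. To our knowledge, the rates above are new, as is the use of Lemma 4.1 to handle unobserved plans.

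## 7 Conclusions

For fixed $S\ge5$ and $H\ge3$ and unique best responses, we determined how the $M$-free regret in an NConf-MDP depends on the agent's gap, under both kinds of feedback. The exponent of [1] can be lowered for each such $S$, but not uniformly in $S$. Knowing the gap lowers it further, and makes an $M$-free bound possible without any reward observations.

### Limitations and Societal Impact

The rates are tight only up to logarithms and for fixed $S$ and $H$. The constants grow at least exponentially with $S$ in our analysis, so the bound of [1] can be better for large $S$. We do not determine the exponents for $S\le4$ or for agents with exact ties. The algorithms enumerate types, and we make no claim of computational efficiency. The work is theoretical, but faster learning of preferences can also serve manipulation.

## A Notation

| Symbol | Meaning |
|---|---|
| $d,\ \kappa$ | $S-2$ and $(d-1)/2$ |
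| $\alpha,\ \gamma$ | Exponents for known and unknown gap |
| $v(x),\ i(x)$ | Best value and best model against the type of $x$ |
| $q(x),\ e_\xi(x)$ | Refutation probabilities in an episode of $i(x)$, and from $\xi$ |
| $R$ | Resolution $\max\{1,H\rho/\Delta\}$ of a family |
| $\lvert\cdot\rvert$ | Euclidean norm of a vector, or size of a set |

## B Missing Proofs

### B.1 Proofs of Section 4

**Lemma B.1.**

*(a) If $\operatorname{gap}(x)\ge\Delta$ and $\|x-y\|_\infty<\Delta/(2H)$, then $y$ has the type of $x$.*

*(b) A $(\rho,\Delta)$-family has at most $(5R)^S$ members.*

*(c) $V^{i(x)}\ge v(x)-Hq(x)$. A trial of $x$ of length $\ell$ has expected regret at most $H+\ell\max\{V^*-v(x),0\}$, where $\infty\cdot0=0$.*

*Proof.* (a) Optimal Q-values are $H$-Lipschitz in the reward for the sup norm.

(b) Cut the cube of side $2\rho$ centred at $r_o$ into $(\lfloor4R\rfloor+1)^S$ equal cubes. Their side is less than $\Delta/(2H)$, so by (a) each holds at most one member.

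(c) Couple the true agent with an agent of type $x$ until their actions first differ. They differ with probability $q(x)$, which gives the first claim. Each episode of the trial therefore costs at most $V^*-v(x)+Hq(x)$. The expected number of episodes is at most $\min\{\ell,1/q(x)\}$. ∎

**Proof of Lemma 4.1.** *Normalization.* Fix a state $s_0$ and write $x^\circ=x-x(s_0)\mathbf 1$. For each member $y$, the vector $y^\circ$ lies in the $(S-1)$-dimensional cube
$$B=\{u\in\mathbb R^S:u(s_0)=0,\ \|u-r_o^\circ\|_\infty\le2\rho\}.$$
It is nonzero, since constant rewards have gap zero. Hence some $\bar y=\lambda y^\circ$ with $\lambda\ge1$ lies on one of the $2(S-1)$ facets of $B$. The reward $\bar y$ has the type of $y$ and gap at least $\Delta$.

Assign $y$ to the class of one such facet. Write the facet as $\{b+4\rho Eu:u\in[0,1]^d\}$, where $E$ is a coordinate embedding, and identify $y$ with the parameter $u$ of $\bar y$. Different types receive different parameters.

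*The convex function.* Let $\xi=(i,s,h)$. Let $D^\pi\in\mathbb R^S$ be the vector of expected visit counts at steps $h+1,\dots,H$ when the policy $\pi$ is run from $\xi$. Let $D^*$ be this vector for the true agent. Define
$$G(x)=\max_\pi\,\langle D^\pi-D^*,x\rangle,\qquad f_\xi(u)=\frac{G(b+4\rho Eu)}{8H\rho}.$$
Both functions are convex and nonnegative.

Let $\pi$ be the policy prescribed by $y$, and set $g=D^\pi-D^*$. Then $G(\bar y)=\langle g,\bar y\rangle$, and $g$ is a subgradient of $G$ at $\bar y$. Coupling the two policies until their first disagreement gives $\|g\|_1\le2He_\xi(y)$. Thus the subgradient $E^\top g/(2H)$ of $f_\xi$ has $\ell_1$-norm at most $e_\xi(y)$.

The true agent is optimal for $r_o^\circ$, so $\langle g,r_o^\circ\rangle\le0$. Therefore
$$G(\bar y)\le\langle g,\bar y-r_o^\circ\rangle\le4H\rho\,e_\xi(y),$$
which completes property 1.

If $y$ is wrong at $\xi$, the true agent's first action is suboptimal for $\bar y$ by at least $\Delta$. Hence $G(\bar y)\ge\Delta$, which gives property 2. ∎

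### B.2 Proofs of Section 4.1

**Lemma B.2.** *Let $0<\delta\le1\le L$. Let $y_1,\dots,y_m\in[0,1]^d$, let $f_1,\dots,f_m:\mathbb R^d\to[0,\infty)$ be convex, and let $g_{k,t}\in\partial f_k(y_t)$ for $k\le t$. Suppose that for every $t$,*
$$f_t(y_t)\ge\delta,\qquad\sum_{k\le t}f_k(y_t)\le L,\qquad\sum_{k\le t}\|g_{k,t}\|_1\le L .$$
*Then $m\le C(L/\delta)^{(d+1)/2}$.*

*Proof.* Put $F_t=\sum_{k\le t}f_k$, with $F_0=0$, and
$$F_t^*(p)=\max_{y\in[0,1]^d}\big(\langle p,y\rangle-F_t(y)\big).$$
The functions $F_t^*$ are convex, $\sqrt d$-Lipschitz and nonincreasing in $t$. On the cube $Q=[-2L,2L]^d$ they satisfy $|F_t^*|\le3dL$. The upper bound holds because $F_t\ge0$. The lower bound follows from $F_t^*(p)\ge\langle p,y_m\rangle-F_m(y_m)$.

*Each step lowers the conjugate by $\delta$ at a boundary point of $Q$.* Fix $t$, and let $p_0=\sum_{k\le t}g_{k,t}$ and $g=g_{t,t}$. If $g=0$, then $f_t\ge\delta$ everywhere and any boundary point works. Otherwise, since $\|p_0\|_\infty\le L$, there is $\lambda>0$ with $p=p_0+\lambda g\in\partial Q$. Let $y$ attain $F_t^*(p)$. Then
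$$\langle p,y-y_t\rangle\ge F_t(y)-F_t(y_t)\ge\langle p_0,y-y_t\rangle .$$
Hence $\langle g,y-y_t\rangle\ge0$, and so $f_t(y)\ge f_t(y_t)\ge\delta$. It follows that $F_{t-1}^*(p)\ge F_t^*(p)+\delta$. Assign $t$ to a facet of $Q$ that contains $p$.

*Counting the steps assigned to one facet $\Gamma$.* The sets
$$K_t=\{(p,\zeta):p\in\Gamma,\ F_t^*(p)\le\zeta\le3dL\}$$
are nonempty, compact, convex and increasing in $t$. They lie in a $d$-dimensional box of diameter at most $CL$.

If $t$ is assigned to $\Gamma$ through $p$, the Lipschitz bound shows that $a=(p,F_t^*(p))\in K_t$ is at distance at least $\eta=\delta/\sqrt{d+1}$ from $K_{t-1}$. So there is a unit vector $\theta$ with $\langle\theta,\cdot\rangle\le\langle\theta,a\rangle-\eta$ on $K_{t-1}$.

Let $\mathbb B$ be the $d$-dimensional ball of radius $L$. The open cap of $a+\mathbb B$ of height $\eta$ in direction $\theta$ lies in $(K_t+\mathbb B)\setminus(K_{t-1}+\mathbb B)$. Its volume is at least $c\,\eta(L\eta)^{(d-1)/2}$. These caps are disjoint, and their total volume is at most $CL^d$. Hence at most $C(L/\delta)^{(d+1)/2}$ steps are assigned to each of the $2d$ facets. ∎

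**Proof of Theorem 4.1.** The initial set $X$ is a $(1,\Delta)$-family with $R=H/\Delta$. Let $N$ be its size. It contains the true type, which is never refuted. So every tried reward has $v(x)\ge V^*$, and by Lemma B.1(c) each trial costs at most $H$ in expectation. It remains to bound the expected number of trials that end.

Let $x_t$ be the reward of the $t$-th such trial, and let $\xi_t$ be the location where it is first refuted. Fix $y\in X$. Given the history up to the arrival at $\xi_t$, the rest of that episode refutes $y$ with probability $e_{\xi_t}(y)$.

Consider the process that starts at 1 and changes only at the end of these episodes. It is multiplied by $0$ if the segment from $\xi_t$ refutes $y$, and by $\exp(e_{\xi_t}(y))$ otherwise. Since $(1-u)\exp(u)\le1$, this is a nonnegative supermartingale. By Ville's inequality it reaches $N^2$ with probability at most $N^{-2}$.

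The reward $x_t$ survived all earlier trials. A union bound over $y$ therefore shows that, with probability at least $1-1/N$,
$$\sum_{k\le t}e_{\xi_k}(x_t)\le L:=1+2\log N\qquad\text{for all }t .$$

On this event, keep only the trials whose $x_t$ lies in one class of Lemma 4.1. Their points $x_t$ and functions $f_{\xi_t}$ satisfy Lemma B.2 with $\delta=1/(8R)$. Since $\log N\le S\log(5R)$, the total number of trials that end is at most $C(R\log2R)^{(S-1)/2}$.

Outside the event there are at most $N$ trials, which adds at most 1 to the expectation. At most one further trial never ends. ∎

### B.3 Proofs of Section 4.2

**Lemma B.3.** *Every finite nonempty $Y\subset[0,1]^d$ carries a distribution $\omega$ such that, for every unit vector $\theta$ and every $w\in(0,1]$,*
$$\omega\Big\{y:\langle\theta,y\rangle\ge\max_{y'\in Y}\langle\theta,y'\rangle-w\Big\}\ge c\,w^\kappa .$$

*Proof.* Draw $U$ uniformly from $[-3,4]^d$, and let $P$ be its Euclidean projection on the convex hull of $Y$. By Carathéodory's theorem, $P$ lies in the convex hull of a $(d+1)$-tuple from $Y$. Take the first such tuple in a fixed order and output a uniformly chosen entry. Let $\omega$ be the law of the output.

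Let $z\in Y$ maximize $\langle\theta,\cdot\rangle$. With probability at least $cw^{(d-1)/2}$, we have $U=z+\lambda\theta+u$ with $\lambda\in[1,2]$, $u\perp\theta$ and $|u|\le\sqrt w$. In that case the projection inequality $\langle U-P,z-P\rangle\le0$ gives
$$\lambda\langle\theta,z-P\rangle\le|u|\,|z-P|-|z-P|^2\le w/4 .$$
So $\langle\theta,P\rangle\ge\langle\theta,z\rangle-w$. At least one entry of the tuple satisfies the same inequality, and it is output with probability at least $1/(d+1)$. ∎

**Proof of Lemma 4.2.** It suffices to treat a set $Y$ contained in one class of Lemma 4.1. Indeed, mixing the distributions of the nonempty classes loses a factor of at most $2(S-1)$. Take $\omega$ from Lemma B.3. Fix a location $\xi$ where some member of $Y$ is wrong, and write $f=f_\xi$, $e=e_\xi$ and $\delta=1/(8R)$.

Let $J=\lceil\log_2(2/\delta)\rceil$. For $j=0,\dots,J$, define
$$t_j=\delta\Big(1-\frac j{2J}\Big),\qquad\sigma_j=\min\{e(y):y\in Y,\ f(y)\ge t_j\}.$$
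These sets are nonempty by property 2. Since $f\le e\le1$ on $Y$,
$$1\ge\sigma_0\ge\dots\ge\sigma_J\ge\delta/2\ge2^{-J}.$$
Hence $\sigma_{j+1}\ge\sigma_j/2$ for some $j<J$.

Let $y_0$ attain $\sigma_j$, and let $g$ be a subgradient of $f$ at $y_0$ with $|g|\le\sigma_j$. Set $\theta=g/|g|$, or any unit vector if $g=0$. Set $w=\delta/(2J\sigma_j)\le1$.

Every $y$ in the cap of Lemma B.3 has $\langle\theta,y-y_0\rangle\ge-w$. By convexity, $f(y)\ge t_j-\sigma_jw=t_{j+1}$, and therefore $e(y)\ge\sigma_j/2$. Consequently
$$\sum_y\omega(y)e(y)\ge\frac{\sigma_j}2\cdot c\Big(\frac\delta{2J\sigma_j}\Big)^\kappa\ge\frac c2\Big(\frac\delta{2J}\Big)^\kappa .$$
The last step uses $\sigma_j\le1$ and $\kappa\ge1$. Finally, $J\le C\log2R$. ∎

**Proof of Lemma 4.3.** *Number of trials in a phase.* Regard a passed trial as deleting all of $Y$. Let $Z(x,y)$ be the probability that a trial of $x$ deletes $y$. Let $\bar Z(y)$ be its average over $x\in Y$, and let $\zeta$ be the average of $\bar Z$ over $Y$. We have $\zeta>0$ because $Z(x,x)=1$.

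By Markov's inequality, $Y'=\{y\in Y:\bar Z(y)\le2\zeta\}$ contains at least half of $Y$. Let $\omega$ be the distribution that Lemma 4.2 gives for $Y'$.

Take $x\in Y'$. Its trial is either passed, or it first refutes $x$ at some location $\xi$. In the first case every $y$ is deleted. In the second case $x$ is wrong at $\xi$, and by the Markov property the rest of the episode refutes $y$ with probability $e_\xi(y)$. Thus $\sum_y\omega(y)Z(x,y)\ge1/n$. Summing over $x\in Y'$ and dividing by $|Y|$ gives
$$2\zeta\ge\sum_y\omega(y)\bar Z(y)\ge\frac1{2n}.$$

So each trial deletes, in expectation, at least a fraction $1/(4n)$ of the current set. The expected number of trials in a phase is therefore at most
$$\sum_{t\ge0}\min\{1,|X|e^{-t/(4n)}\}\le1+4n(1+\log|X|)\le Cn\log2R .$$
Each phase multiplies $w$ by at most $3/4$, so there are at most $C\log T$ phases.

*Cost of a trial.* Call a pass *false* if $q(x)>w/(4H)$. Each trial ends in a false pass with conditional probability at most $T^{-2}$, and there are at most $T$ trials. So the episodes after a false pass contribute at most $HT\cdot T^{-1}=H$ to the expected regret.

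Until a false pass occurs, $V^*\le\overline v$ and the incumbent has value at least $\underline v$. To see this, note that the true type is never refuted, so an exhausted $Y$ implies $V^*<\tau$. Also, a pass that is not false gives $V^{i(x)}\ge\tau-w/4$ by Lemma B.1(c).

While these two inequalities hold, every tried $x$ has $V^*-v(x)\le w/2$. By Lemma B.1(c), its trial costs at most $4H\log T+2H$ in expectation. Step 3 costs at most $T\cdot H/T=H$. Multiplying the bounds on the number of phases, the trials per phase and the cost per trial proves the lemma. ∎

**Proof of Theorem 4.2.** *Concentration.* Exactly $T_j$ episodes precede epoch $j$. We claim that, with probability at least $1-T_j^{-2}$,
$$\|\widehat r-r_o\|_\infty\le\rho_j\le4\sqrt{\frac{L_j}{\epsilon T_j}} .\tag{1}$$

For the first inequality, apply Hoeffding's inequality to each state and each of the at most $HT_j$ possible sample counts. It fails with probability at most $2SHT_je^{-2L_j}=(2SHT_j)^{-3}$.

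The second inequality is trivial if $\epsilon T_j<16L_j$. Otherwise, by Assumption V, the number of earlier episodes that visit a given state dominates a $\mathrm{Binomial}(T_j,\epsilon)$ variable. By the Chernoff bound, $m_j<\epsilon T_j/2$ has probability at most $Se^{-\epsilon T_j/8}\le Se^{-2L_j}$. This proves the claim.

Epochs in which (1) fails cost at most $\sum_jH/T_j\le H$ in expectation. The event (1) is determined before the epoch starts, so we now condition on it. Then $X_j$ is a $(2\rho_j,\Delta_j)$-family, and it contains the true type whenever $\Delta_j\le\Delta_Q$.

Set $z=H^2/(\epsilon\Delta^2)$ in case (i) and $z=H^2/(\epsilon\Delta_Q^2)$ in case (ii). In both cases $z\ge1$, and (1) gives
$$H\rho_j/\Delta_Q\le4\sqrt{L_jz/T_j}.\tag{2}$$

*Late epochs.* If $T_j>256L_jz$, then $H\rho_j<\Delta_Q/4$. In both cases $\Delta_j\le\Delta_Q$, so the true type belongs to $X_j$. All members of $X_j$ are within $2\rho_j<\Delta_Q/(2H)$ of $r_o$. By Lemma B.1(a), $X_j$ is a singleton, and the epoch has zero regret.

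The remaining epochs have $T_j\le Cz\log(2Hz)$. There are $\widetilde O(1)$ of them, and each has $L_j=\widetilde O(1)$. It suffices to bound the regret of one.

*Case (i).* The true type is in $X_j$, and the resolution satisfies
$$R\le\max\Big\{1,\ \min\big\{2H/\Delta,\ 8\sqrt{L_jz/T_j}\big\}\Big\}.$$
Lemma 4.3 always gives regret $\widetilde O(H(H/\Delta)^\kappa)$. If $T_j\le z^\alpha$, the regret is also at most $Hz^\alpha$. If $T_j>z^\alpha$, then $R^\kappa=\widetilde O(z^{(1-\alpha)\kappa/2})=\widetilde O(z^\alpha)$, and Lemma 4.3 gives $\widetilde O(Hz^\alpha)$.

*Case (ii).* Here $R=2T_j^{\gamma/\kappa}$. If $\Delta_j\le\Delta_Q$, Lemma 4.3 gives regret $\widetilde O(HT_j^\gamma)=\widetilde O(Hz^\gamma)$. If $\Delta_j>\Delta_Q$, then (2) gives $T_j^{1+2\gamma/\kappa}<16L_jz$. Hence $T_j<(16L_jz)^\gamma$, and the trivial bound $HT_j$ suffices. ∎

### B.4 Proofs of Section 5

**Rewards and offers.** The states are $\mathsf{lo}$, $\mathsf{hi}$ and $t_1,\dots,t_d$. Every agent reward below equals $0$ at $\mathsf{lo}$ and $1$ at $\mathsf{hi}$. The *null* reward $r_0$ equals $1/2$ at every $t_l$.

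Fix an integer $m\ge1$ and $\rho\in(0,1/4]$. A *label* is a pair $u=(\mathbf a,b)\in\{1,\dots,m\}^{d-1}\times\{1,\dots,m^2\}$. Its reward is
$$r_u(t_l)=\frac12+\frac{\rho a_l}{dm}\quad(l<d),\qquad r_u(t_d)=\frac12+\frac{\rho\,(b-|\mathbf a|^2)}{dm^2}.$$
All these values are within $\rho$ of $1/2$. The label also defines a distribution $\theta_u$ on $(t_1,\dots,t_d)$ and a threshold $\tau_u$:
$$\theta_u=\frac{(2\mathbf a/m,\ 1)}{W_u},\qquad\tau_u=\frac12+\frac{\rho\,(|\mathbf a|^2+b-\frac12)}{W_u\,dm^2}\in\Big[\frac12,\frac34\Big].$$
Here $W_u\in[1,2d]$ is the normalizing constant. For a second label $u'=(\mathbf a',b')$, expanding the square gives
$$\langle\theta_u,r_{u'}\rangle-\tau_u=\frac{\rho}{W_u\,dm^2}\Big(b'-b-|\mathbf a-\mathbf a'|^2+\frac12\Big).\tag{3}$$

The bracket is a half-integer, which has the following consequences.

- The quantity (3) has absolute value at least $\rho/(4d^2m^2)$.
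- It is positive if $u'=u$, and negative if $u'\ne u$ and $b'\le b$.

For the null reward, $\langle\theta_u,r_0\rangle-\tau_u\le-\rho b/(4d^2m^2)$.

**First environment.** Given $n\ge1$, set $m=\lceil n^{1/(2\kappa)}\rceil$ and choose $n$ labels with $b=m^2$. This is possible since $m^{d-1}\ge n$.

There is one model per chosen label $u$, with the same two actions in every state:

- *Enter* draws the next state from $\theta_u$.
- *Decline* moves to $\mathsf{hi}$ with probability $\tau_u$, and to $\mathsf{lo}$ otherwise.

One additional *safe* model always moves to $\mathsf{hi}$. The initial distribution puts mass $\epsilon\le1/S$ on each state other than $\mathsf{lo}$ and the rest on $\mathsf{lo}$, so Assumption V holds. Reward samples are Bernoulli. Finally, $r_c(\mathsf{lo})=0$, $r_c(\mathsf{hi})=1/2$ and $r_c(t_l)=1$.

Transitions do not depend on the current state. So at every location of model $u$, the two Q-values under a reward $x$ differ by exactly $\langle\theta_u,x\rangle-\tau_u$. The agent $r_u$ enters only in model $u$, and the agent $r_0$ never enters. Moreover,
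$$\operatorname{gap}(r_u)\ge\frac{\rho\,n^{-1/\kappa}}{16d^2},\qquad\operatorname{gap}(r_0)\ge\frac\rho{4d^2},\tag{4}$$
and all these gaps are at most $2\rho$.

At each step after the first, the configurator earns $1$ if the agent enters, $1/2$ in the safe model, and at most $3/8$ in expectation if the agent declines. Thus, against $r_u$, an episode outside model $u$ costs at least $1/2$. Against $r_0$, an episode outside the safe model costs at least $1/8$.

**Lemma B.4.** *Let $T\ge1$ be an integer. Under Rf, assume that $32dT\epsilon\rho^2\le1$. In the first environment, every algorithm satisfies at least one of the following:*

*(A) its regret is at least $T/8$ against some $r_u$;*

*(B) $T>n/2$, and its regret is at least $n/16$ against $r_0$.*

*Proof.* Let $E_u$ be the event that model $u$ is selected in the first $T$ episodes. Let $\mathbb P_u$ and $\mathbb P_0$ be the laws of these episodes under $r_u$ and $r_0$.

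If $\mathbb P_0(E_u)>1/2$ for all $u$, then in expectation more than $n/2$ distinct unsafe models are selected against $r_0$. This gives (B).

Otherwise, fix $u$ with $\mathbb P_0(E_u)\le1/2$. Let $\mathbb P_u'$ be the law in which the samples have means $r_u$ but the agent always declines. It agrees with $\mathbb P_u$ up to and including the first selection of $u$, so $\mathbb P_u'(E_u)=\mathbb P_u(E_u)$.

Under Af, $\mathbb P_u'=\mathbb P_0$. Under Rf, the two laws differ only in the samples at the states $t_l$, which are visited only at the first step. Since $\mathrm{kl}(p,\frac12)\le4(p-\frac12)^2$, the chain rule gives
$$\mathrm{KL}(\mathbb P_u'\,\|\,\mathbb P_0)\le4dT\epsilon\rho^2\le1/8 .$$
By Pinsker's inequality, $\mathbb P_u(E_u)\le3/4$. The regret against $r_u$ is then at least $\frac14\cdot\frac T2$, which gives (A). ∎

**Proof of Theorem 5.2.** (i) For a small constant $c_0\le1/3$, let
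$$T=\big\lfloor c_0\min\{M,\Delta^{-\kappa},(\epsilon\Delta^2)^{-\alpha}\}\big\rfloor .$$
We may assume $T\ge1$, since otherwise the claim is trivial. Take $n=2T$ and $\rho=\min\{1/4,(32dT\epsilon)^{-1/2}\}$. There are $2T+1\le M$ models. By (4), and since $\frac12+\frac1\kappa=\frac1{2\alpha}$,
$$\operatorname{gap}(r_u)\ge c\min\{T^{-1/\kappa},\ \epsilon^{-1/2}T^{-1/(2\alpha)}\}.$$
This is at least $\Delta$ when $c_0$ is small enough. Alternative (B) is impossible because $T=n/2$, so (A) holds.

(ii) Take an integer $T\ge1/\epsilon$, and set $\rho=(32dT\epsilon)^{-1/2}\le1/4$ and $n=\lceil T^\gamma\rceil$. By (4),
$$\frac1{\epsilon\operatorname{gap}(r_0)^2}\le CT,\qquad\frac1{\epsilon\operatorname{gap}(r_u)^2}\le CT^{1+2\gamma/\kappa}=CT^{1/\gamma}.$$
In case (A), the regret against some $r_u$ is at least $T/8\ge c(\epsilon\operatorname{gap}(r_u)^2)^{-\gamma}$. In case (B), the regret against $r_0$ is at least $T^\gamma/16\ge c(\epsilon\operatorname{gap}(r_0)^2)^{-\gamma}$. All gaps are at most $2\rho$, which tends to zero as $T\to\infty$. ∎

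**Proof of Theorem 5.1(ii).** Suppose that, for every $\Delta>0$, the regret on instances with gap at least $\Delta$ is at most $F(\Delta)<\infty$. Use the first environment with $\rho=1/4$ and $\epsilon=1/S$. Choose $n>16F(1/(16d^2))$, and then $T>8F(n^{-1/\kappa}/(64d^2))$. By (4), both alternatives of Lemma B.4 contradict the bound $F$. ∎

**Proof of Theorem 5.1(i).** The idea is to make the offers reachable with rapidly decreasing probabilities. This forces the configurator to test them in the least informative order.

Set $\rho=1/4$, $m=\lfloor(32d^2\Delta)^{-1/2}\rfloor$ and $n=\min\{M-1,m^{S-1}\}$. We may assume $m\ge1$, since otherwise the claim is trivial for small $c$. Choose $n$ distinct labels $u_1,\dots,u_n$, ordered by nonincreasing $b$. Define $q_1=1/(32d^2m^2)$ and, recursively,
$$k_j=\Big\lceil\frac1{8Hq_j}\Big\rceil,\qquad T_j=k_j+\Big\lceil\frac{96n}{q_j}\Big\rceil,\qquad q_{j+1}=\min\Big\{\frac{q_j}{24H^2},\ \frac1{8HT_j}\Big\}.$$

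*Second environment.* Every episode starts at $\mathsf{lo}$, and a safe model stays there. For $j\in\{1,\dots,n\}$, let $\lambda_j$ put mass $q_j$ on $t_1$ and the remaining mass on $\{\mathsf{lo},\mathsf{hi}\}$, split so that $\langle\lambda_j,r_0\rangle=\tau_{u_j}$. In model $j$:

- At $\mathsf{lo}$ and $\mathsf{hi}$, both actions draw the next state from $\lambda_j$.
- At each $t_l$, *decline* draws from $\lambda_j$ and *enter* draws from $\theta_{u_j}$.

The configurator's reward is $1/12$ at $\mathsf{lo}$ and $\mathsf{hi}$, $0$ at $t_1$, and $1$ at $t_2,\dots,t_d$.

*Best responses.* Let $x$ be one of $r_0,r_{u_1},\dots,r_{u_n}$, and let $A=\langle\theta_{u_j}-\lambda_j,x\rangle$. This number is within $q_j\le q_1$ of $\langle\theta_{u_j},x\rangle-\tau_{u_j}$, whose absolute value is at least $2q_1$. So $A$ has the same sign, and $|A|\ge q_1\ge\Delta$.

At the states $t_l$, the Q-value advantage $A_h$ of entering at step $h$ satisfies
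$$A_{H-1}=A,\qquad A_h=A+(1-q_j)\max\{A_{h+1},0\}.$$
Hence $A_h$ has the sign of $A$ and $|A_h|\ge|A|$. All $n+1$ rewards therefore have gap at least $\Delta$. The agent $r_{u_j}$ enters in model $j$ and declines in all models $l<j$. The agent $r_0$ always declines.

*Configurator's values.* Measure values relative to the safe model. If the agent declines in model $j$, the value is $-(H-1)q_j/12$.

Suppose the agent enters. The distribution $\theta_{u_j}$ puts mass at most $2/3$ on $t_1$, so its mean configurator reward is at least $1/3$. Step 2 contributes $-q_j/12$. At each step $h\ge2$, the agent is in $\{t_1,\dots,t_d\}$ with probability between $q_j$ and $Hq_j$. So every step after the second contributes at least $q_j(\frac13-\frac1{12})-\frac{q_j}{12}=\frac{q_j}6$. Since $H\ge3$, the value lies in $[q_j/12,\ H^2q_j]$.

Against $r_{u_j}$, the safe model and the models $l<j$ thus have value at most $0$. The models $l>j$ have value at most $H^2q_{j+1}\le q_j/24$. Every episode outside model $j$ therefore costs at least $q_j/24$.

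*Forced tests.* If the regret exceeds $n$ against some $r_{u_j}$, we are done. Otherwise, against $r_{u_j}$, the expected number of episodes outside model $j$ is at most $24n/q_j$. Let $E_j$ be the event that model $j$ is selected at least $k_j$ times in the first $T_j$ episodes. By Markov's inequality, $E_j$ has probability at least $3/4$ against $r_{u_j}$.

Couple the runs against $r_{u_j}$ and $r_0$. They coincide until $t_1$ is reached in some model $l\ge j$. The probability that this happens within $T_j$ episodes and before the $k_j$-th selection of model $j$ is at most
$$(k_j-1)Hq_j+T_jHq_{j+1}\le1/4 .$$
So $E_j$ has probability at least $1/2$ against $r_0$, for every $j$. The regret against $r_0$ is then at least
$$\sum_{j=1}^n\frac12\cdot k_j\cdot\frac{(H-1)q_j}{12}\ge\frac n{288}\ge c\min\{M,\Delta^{-(S-1)/2}\}. \qquad ∎$$
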